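# Offline Shortlists and Online Knockouts: Sharp Rates for Hybrid Preference Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Hybrid RLHF supplements a fixed set of offline preferences with $T$ online comparisons. Its guarantees are usually stated through the spectrum of the offline covariance. Preference data has further structure, because it forms a graph on the responses. We determine what this graph is worth to an adaptive learner that must select a near-best response from a finite pool.

Let $W_k$ be the least number for which the responses can be split into $k$ parts so that the graph's Gaussian free field has expected maximum at most $W_k$ on each part. For bounded rewards, the minimax suboptimality has order
$$1\wedge\min_{k\ge1}\Big[W_k+\sqrt{(k-1)/(T+1)}\Big],$$
with no logarithmic gap. The lower bound holds for every offline graph. The upper bound matches it when compared pairs carry logarithmically many labels, or when connected components have bounded size. The proof rests on a new packing–covering duality for electrical networks. We also show that the spectrum does not determine the rate, and that learners whose queries ignore the offline labels can need polynomially more of them.

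## 1 Introduction

Offline preferences are cheap to reuse, but the learner has no say in which pairs were compared. Online comparisons can be aimed where they are needed, but each one has a cost. Bose et al. (2024) combine the two in Hybrid Preference Optimization (HPO). For $d$-dimensional linear rewards they state a suboptimality bound $\tilde O(\sqrt{d\,d_{\rm hyb}/T})$, where $d_{\rm hyb}$ counts the small eigenvalues of the offline covariance $\Lambda_{\rm off}$. They compare it with lower bounds for purely offline and purely online best-arm identification from duels.

Consider the basic case of $K$ responses with unrelated rewards. Here $d=K$, so whenever $d_{\rm hyb}\ge1$ the bound is no better than the purely online rate $\sqrt{K/T}$. Yet offline comparisons can clearly help. If they settle the ranking within each of $k$ groups, only the $k$ group winners need to meet online. In this case $\Lambda_{\rm off}$ is a normalized graph Laplacian, and we can ask:

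*Is shortlisting the only benefit of an offline preference graph, or can an adaptive learner gain more by propagating online answers along its edges?*

We show that, in the minimax sense and up to constants, shortlisting is the only benefit. This gives a formula for the rate of each individual graph.

| | Feedback | Scope of the hybrid lower bound |
|---|---|---|
| Bose et al. (2024) | preferences | none; pure offline and pure online only |
| Vijayan et al. (2026) | rewards | classes of spectra; tight up to logarithms in two regimes |
| Chandak et al. (2026) | rewards | fixed-design learners; for adaptive learners, tight on the ball in two regimes |
| This paper | preferences | each comparison graph, all adaptive learners |

*Table 1: The closest results. The first three treat general linear features, while ours treats a finite response pool.*

### 1.1 Contributions

- We characterize the hybrid minimax rate up to constants (Theorems 1 and 2). The result extends to several prompts and to cumulative regret (Corollary 4). Only the upper bound needs a condition on the label counts.
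- We prove that every network either splits into few parts of small Gaussian width, or contains many disjoint regions in which a high reward can be concealed from the offline labels (Theorem 3).
- We give two datasets with the same spectrum whose rates differ by a factor of order $\sqrt K$. We also prove a polynomial separation from every learner whose queries ignore the offline labels (Propositions 5 and 6).

### 1.2 Paper Organization

Section 2 discusses earlier work and Section 3 sets up the model. Section 4 gives the algorithm and main results. Section 5 derives the separations, and Section 6 concludes. Appendices A and B prove the upper and lower bounds.

## 2 Related Work

**Hybrid RLHF and bandits.** HPO builds on the optimistic exploration of Xie et al. (2024). Agrawal et al. (2023) and Cheung and Lyu (2024) study offline reward samples from independent arms, where observing one arm says nothing about another. Vijayan et al. (2026) give spectral bounds for linear bandits.

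The closest work is Chandak et al. (2026). They replace $\sqrt{dk}$ by $k$ when $k$ directions are uncovered, and they characterize the best fixed design by a Gaussian width. Their adaptive lower bounds concern the Euclidean ball. Fixed designs do not determine the adaptive rate in general, as Maiti et al. (2026) show without offline data. We know of no earlier characterization of the adaptive rate for a given offline comparison graph.

**Comparison graphs.** Hendrickx et al. (2019) identified effective resistance as the parameter governing Bradley–Terry estimation. We use their method of least squares on log-odds, with a classical harmonic-number bias correction. Chen (2023), Han et al. (2026) and Yang and Ma (2026) give entrywise bounds on general graphs. Those bounds carry logarithmic factors and do not optimize over online queries.

**Techniques.** Knockout tournaments with growing match lengths come from Feige et al. (1994) and Falahatgar et al. (2017). Ding, Lee and Peres (2012) connected the free field to cover times, and our Lemma 4 is a variable-radius form of their separation argument via Foster's theorem. Lemmas 3 and 6 are versions of the union bound and greedy partitioning scheme of Talagrand (2021). Lemmas 5 and 9 use the standard second-moment and bandit change-of-measure methods. The new steps turn a chaining tree into a localized, undetectable reward (Lemma 7) and count such rewards with only a constant loss (Theorem 3).

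## 3 Preliminaries

### 3.1 Preference Model

Let $V$ be a set of $K\ge2$ responses to one prompt, with unknown rewards $\theta\in\mathbb R^V$. A comparison of $u$ and $v$ prefers $u$ with probability $\sigma(\theta_u-\theta_v)$, where $\sigma(x)=1/(1+e^{-x})$. Every comparison uses fresh randomness.

The offline dataset contains $m_{uv}\ge0$ comparisons of each pair $\{u,v\}$. These fixed counts define a multigraph $G$, which may be disconnected. Write $P_\theta$ for the law of the offline labels. The Laplacian $L$ and energy $\mathcal E$ are given by
$$\mathcal E(f)=f^\top Lf=\sum_{\{u,v\}}m_{uv}(f(u)-f(v))^2 .$$
With one-hot features, $L=N_{\rm off}\Lambda_{\rm off}$ in the notation of Bose et al. (2024), where $N_{\rm off}$ is the number of offline comparisons.

### 3.2 Offline, Online and Hybrid Learners

A learner sees $G$ and its labels, makes at most $T$ adaptive comparisons of any pairs, and outputs a possibly random $\hat v\in V$. For $R\ge1$, define
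$$\mathrm{Gap}(G,T)=\inf_{\text{learners}}\ \sup_{\theta\in[0,R]^V}\mathbb E\big[\max_v\theta_v-\theta_{\hat v}\big].$$
Pure offline learning is the case $T=0$. Pure online learning is the case in which $G$ has no edges.

This is the RLHF objective with KL weight $\beta=0$, which is also the setting of the lower bounds of Bose et al. (2024). With a uniform reference policy, a weight $\beta>0$ changes every suboptimality by at most $\beta\log K$.

The letters $c,C$ denote universal positive constants.

## 4 Shortlist and Knockout

### 4.1 Algorithm Description

Let $\mathrm{Har}(n)=\sum_{i=1}^n1/i$ and $p_0=e^{-R}/2$.

> **Algorithm 1.** The input is the offline data, a budget $T$, and a partition $A_1,\dots,A_k$ of $V$ chosen from $G$ and $T$ alone.
>
> 1. **Estimate log-odds.** For each compared pair, let $Y_{uv}$ count the wins of $u$. Put $n_{uv}=\lfloor p_0m_{uv}/2\rfloor$ and
> $$\psi_{uv}=\mathrm{Har}(Y_{uv}\vee n_{uv})-\mathrm{Har}(Y_{vu}\vee n_{uv}).$$
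> 2. **Fit rewards.** Let $\hat\theta$ be the minimum-norm minimizer of $\sum_{\{u,v\}} m_{uv}(\hat\theta_u-\hat\theta_v-\psi_{uv})^2$.
> 3. **Shortlist.** Keep one maximizer of $\hat\theta$ from each part.
> 4. **Knock out.** In round $j=0,1,\dots$, pair the survivors, with one bye if needed. Compare each pair $\lceil (T/8k)(3/2)^j\rceil$ times and keep a majority winner. Return the last survivor.

The fit uses the whole graph, so the parts need not be connected. The offline data is not used after step 3.

### 4.2 Assumptions

**Assumption 1 (Bounded rewards).** $\theta\in[0,R]^V$. This is in force throughout.

Log-odds estimates are biased on pairs with few labels. We measure the total effect by
$$b(G)=\max_{\text{components }V'}\ \sum_{\{u,v\}\subset V':\,m_{uv}\ge1}e^{-p_0m_{uv}/5},\qquad \kappa=e^R\sqrt{1+b(G)} .$$

**Assumption 2 (Few lightly labelled pairs).** $b(G)$ is bounded by a constant.

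This holds with $b(G)\le1$ if every compared pair has at least $20e^R\log K$ labels, whatever the shape of the graph. It also holds for any label counts if the components have bounded size. It is needed only to make the two bounds match.

### 4.3 Complexity Measures

The Gaussian free field of $G$ is $\eta\sim N(0,L^+)$. For $u,v$ in one component, $d(u,v)^2=\mathbb E(\eta_u-\eta_v)^2$ is their effective resistance. Across components we put $d=\infty$. Diameters and closed balls $B(v,r)$ refer to the metric $d$.

**Definition 1.** The *width* of a nonempty set $A$ inside one component is $w(A)=\mathbb E\max_{v\in A}\eta_v$. A set meeting two components has infinite width. Let $W_k$ be the minimum of $\max_iw(A_i)$ over partitions of $V$ into at most $k$ parts. For real $T\ge0$, put
$$\Psi(G,T)=1\wedge\min_{k\ge1}\Big[W_k+\sqrt{\tfrac{k-1}{T+1}}\Big].$$

The minimizing $k$ is the right length of the shortlist, and it takes the place of $d_{\rm hyb}$. For connected $G$, the quantity $N_{\rm off}W_1^2$ has the order of the random-walk cover time (Ding, Lee and Peres, 2012).

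We will use two elementary facts within a component:
$$|f(u)-f(v)|\le d(u,v)\sqrt{\mathcal E(f)},\qquad \operatorname{diam}A\le\sqrt{2\pi}\,w(A). \tag{1}$$
The first is Cauchy–Schwarz. The second follows from $\mathbb E\max(\eta_u,\eta_v)=d(u,v)/\sqrt{2\pi}$.

### 4.4 Main Results

**Theorem 1 (Upper bound).** If $k=1$ or $T\ge8k$, the expected suboptimality of Algorithm 1 is at most
$$C\kappa\max_iw(A_i)+22\sqrt{k/T},$$
where the second term is omitted for $k=1$. Consequently $\mathrm{Gap}(G,T)\le C\kappa\,\Psi(G,T)$ for every $G$ and $T$.

**Theorem 2 (Lower bound).** For every $G$ and $T$ there is a prior on $[0,1]^V$ under which every learner has expected suboptimality at least $c\,\Psi(G,T)$.

Under Assumption 2 and for fixed $R$, we therefore have
$$\mathrm{Gap}(G,T)\asymp\Psi(G,T).$$

The lower bound faces two obstacles. First, raising the reward of a single response may be obvious from the offline labels, so a hard instance must raise a whole region at several scales. Second, one online query could test many overlapping regions at once, so we need the regions to be disjoint.

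**Definition 2.** A set $U\subset V$ is *$(H,\delta)$-hiding* if, for every $t\in[0,H]$, there is a finitely supported random function $h:V\to[0,t]$ that vanishes outside $U$, always has maximum $t$, and satisfies
$$\mathrm{TV}\big(\mathbb E_hP_{\theta+h},\,P_\theta\big)\le\delta\quad\text{for all }\theta\in\mathbb R^V .$$

**Theorem 3 (Packing–covering duality).** For every $G$ and $\varepsilon>0$ there is an integer $M\ge1$ such that:

1. $V$ contains $M$ pairwise disjoint $(\varepsilon/4608,\,1/10)$-hiding sets;
2. $V$ can be partitioned into at most $1+2200(M-1)$ sets of width at most $724\,\varepsilon$.

We have not optimized the constants.

**Corollary 4.** Fix $R$ and the constant in Assumption 2.

(a) Consider finitely many prompts $x$, each with its own responses, rewards and graph $G_x$ satisfying Assumption 2. In each of $T$ rounds a prompt is drawn independently from $\mu$, and the learner compares two of its responses. The minimax $\mu$-average suboptimality has order $\sum_x\mu(x)\Psi(G_x,T\mu(x))$. The learner need not know $\mu$.

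(b) For one prompt satisfying Assumption 2 and $T\ge1$, charge each queried pair the average suboptimality of its two responses. The minimax expected cumulative regret has order $T\,\Psi(G,T)$.

**Remark.** If a comparison instead returns an $N(\theta_u-\theta_v,4)$ variable, then $\mathrm{Gap}\asymp\Psi$ for every graph, without Assumption 2. In Appendix A, use sample means. They are unbiased, and the better response loses a match of length $n$ and gap $\Delta$ with probability at most $e^{-n\Delta^2/8}$. In Appendix B, replace $\Gamma(x)$ by $x^2/8$ and fair coins by $N(0,4)$ variables.

## 5 Separations through Hybrid Learning

In this section $R=1$.

### 5.1 Pure Offline and Pure Online Learning

Under Assumption 2, the pure offline rate is $1\wedge w(V)$. The pure online rate is $1\wedge\sqrt{K/(T+1)}$. The hybrid rate can have a different exponent.

Let $G$ be a path with $m\ge20e\log K$ labels per edge. Its free field is a Gaussian random walk. An interval of $\ell$ vertices has width $O(\sqrt{(\ell-1)/m})$ by Doob's inequality. By (1), every set of $\ell$ vertices has width $\Omega(\sqrt{(\ell-1)/m})$. Hence $W_k\asymp\sqrt{(\lceil K/k\rceil-1)/m}$, and for $T\ge1$,
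$$\mathrm{Gap}(G,T)\asymp\min\Big\{1,\ \sqrt{K/m},\ \Big(\frac K{mT}\Big)^{1/4},\ \sqrt{K/T}\Big\}.$$
The last three terms come from $k=1$, $k=\lceil\sqrt{KT/m}\rceil$ and $k=K$. At $T=m\ge K$, hybrid learning improves on both pure rates by a factor of order $K^{1/4}$.

### 5.2 Spectral Measures

**Proposition 5.** For every even $K$ there are two graphs with the same Laplacian spectrum and $b\le1$, and an arbitrarily large $\lambda$, such that their values of $\mathrm{Gap}$ differ by a factor at least $c\sqrt K$ for all $T<\lambda$.

*Proof.* Split $V$ into blocks of sizes $a$ and $K-a$, where $a\in\{1,K/2\}$. Let $z\perp\mathbf 1$ be a unit vector that is constant on each block. Let $\lambda$ be a large multiple of $K(K-1)$, put $\lambda'=K^2\lambda$, and set
$$L_a=\lambda'(I-\mathbf 1\mathbf 1^\top/K)-(\lambda'-\lambda)zz^\top .$$
Across the blocks $z_uz_v=-1/K$. Within a block, for $u\ne v$, it equals $1/K$ or $1/(K(K-1))$. So $L_a$ is a Laplacian with integer counts $m_{uv}\ge\lambda/K$, and $b\le1$ for large $\lambda$. For both values of $a$ its spectrum is $0,\lambda,\lambda',\dots,\lambda'$.

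For $a=K/2$, splitting $\eta$ along $z$ and its complement gives
$$\Psi\le W_1\le(\lambda K)^{-1/2}+\sqrt{2\log K/\lambda'}\le2(\lambda K)^{-1/2}.$$
For $a=1$, vertices in different blocks satisfy $d^2\ge(z_u-z_v)^2/\lambda\ge1/\lambda$, so $W_1\ge(2\pi\lambda)^{-1/2}$. When $T<\lambda$, every term of $\Psi$ with $k\ge2$ is at least $\lambda^{-1/2}$. Now apply Theorems 1 and 2. ∎

In particular, no function of $K$, $T$, $N_{\rm off}$ and $d_{\rm hyb}$ gives the rate.

### 5.3 Label-Blind Exploration

Although $\Psi$ depends only on the unlabelled graph, an optimal learner must read the labels before querying. Call a learner *label-blind* if its queries do not depend on the offline labels. It may adapt to online answers, and it may use all the data for its output. Every fixed design is label-blind.

**Proposition 6.** Let $G$ be a star with $n\ge41$ leaves and $m\ge20e\log(n+1)$ labels per edge, and put $t=\sqrt{\log n/m}$. Every label-blind learner with $T\le n/(2t^2)$ has worst-case suboptimality at least $t/2$. For every $\alpha\in(0,1)$, Algorithm 1 attains suboptimality $C\sqrt\alpha\,t$ with $\lceil32n^{1-\alpha}/(\alpha t^2)\rceil$ queries.

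*Proof.* For the upper bound, use at most $4n^{1-\alpha}$ parts of size at most $n^\alpha$. Each has width at most $\sqrt{2\alpha}\,t$, and Theorem 1 applies.

For the lower bound, let $\theta=t\mathbf 1_J$ for a uniform leaf $J$. Replace all online answers by fair coins. The queries are then independent of $J$, so on average at most $2T/n$ of them touch it. Each of these contributes at most $\log\cosh(t/2)\le t^2/8$ to the KL divergence from the modified experiment to the true one. By Pinsker's inequality, the joint laws are within total variation $1/4$.

The offline likelihood ratio $Z_j=dP_{t\mathbf 1_j}/dP_0$ satisfies $\mathbb E_0Z_j^2=(1+\tanh^2(t/2))^m\le n^{1/4}$. In the modified experiment, therefore,
$$\mathbb P(\hat v=J)=\frac1n\,\mathbb E_0\sum_jZ_j\mathbf 1\{\hat v=j\}\le\frac1n\Big(\sum_j\mathbb E_0Z_j^2\Big)^{1/2}\le n^{-3/8}\le\frac14 .$$
The true error probability is thus at least $1/2$. ∎

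This example also shows why logarithms in the rate matter. Dividing the target suboptimality $Ct$ by a factor of order $\sqrt{\log n}$ raises the required number of queries from zero to order $nm$.

## 6 Conclusion and Future Work

For a finite response pool, the minimax value of an offline preference graph is the shortlist it supports. The best shortlist comes from a partition into sets of small free-field width. No adaptive use of online comparisons improves on the resulting rate $\Psi$ by more than a constant.

We have not shown that Assumption 2 can be dropped for Bradley–Terry labels, and we have not determined the sharp dependence on $R$. A formula for every KL weight also remains open here. Our lower bound uses the maximum principle for graph Laplacians, so general linear features would need a different argument.

## Appendix A Upper Bound Proofs

### A.1 Concentration Lemmas

We use Talagrand's comparison theorem (Vershynin, 2018, §8.6). If a centered process $(\xi_x)_{x\in A}$ satisfies
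$$\mathbb P(|\xi_x-\xi_y|>s)\le2\exp\big(-s^2/(a^2d(x,y)^2)\big)$$
for all $x\ne y$ and $s>0$, then $\mathbb E\max_A\xi\le Ca\,w(A)$.

**Lemma 1 (Offline error).** For every nonempty set $A$ inside one component,
$$\mathbb E\max_{x,y\in A}\big[(\hat\theta_x-\hat\theta_y)-(\theta_x-\theta_y)\big]\le C\kappa\,w(A).$$

*Proof.* Let $Y\sim\mathrm{Bin}(m,p)$ with $p\ge p_0$. From $\mathrm{Har}(Y)=\int_0^1\frac{1-s^Y}{1-s}\,ds$ and a linear change of variable,
$$\mathbb E\,\mathrm{Har}(Y)=\int_{1-p}^1\frac{1-s^m}{1-s}\,ds=\mathrm{Har}(m)+\log p+\sum_{j>m}\frac{(1-p)^j}{j}.$$
Put $\nu=p_0m$. The last sum is at most $e^{-\nu}/\nu$. By Chernoff's bound, replacing $Y$ by $Y\vee\lfloor\nu/2\rfloor$ raises the expectation by at most $(\nu/2)e^{-\nu/8}$. The two errors total at most $Ce^{-\nu/10}/\nu$.

Both outcomes of a comparison have probability at least $p_0$. For a compared pair $e=(u,v)$, the bias $\zeta_e=\mathbb E\psi_e-(\theta_u-\theta_v)$ therefore satisfies
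$$m_e\zeta_e^2\le Cp_0^{-2}e^{-p_0m_e/5}.$$
Changing one label changes $\psi_e$ by at most $2/(n_e+1)\le4/(p_0m_e)$.

The normal equations give $\hat\theta_x-\hat\theta_y=\sum_ei_e\psi_e$, where
$$i_e=m_e(\mathbf 1_x-\mathbf 1_y)^\top L^+(\mathbf 1_u-\mathbf 1_v)$$
is the unit current from $x$ to $y$. It vanishes outside their component and satisfies
$$\sum_ei_e(\theta_u-\theta_v)=\theta_x-\theta_y,\qquad\sum_ei_e^2/m_e=d(x,y)^2 .$$
By Cauchy–Schwarz and (1), the bias of $\hat\theta_x-\hat\theta_y$ is at most $Cp_0^{-1}\sqrt{b(G)}\,w(A)$ in absolute value.

For $\xi=\hat\theta-\mathbb E\hat\theta$, McDiarmid's inequality gives
$$\mathbb P(|\xi_x-\xi_y|>s)\le2\exp\big(-p_0^2s^2/(8d(x,y)^2)\big).$$
Apply the comparison theorem to $\xi$ and $-\xi$, and add the bias. ∎

**Lemma 2 (Knockout).** Let $k\ge2$ and $T\ge8k$. Step 4 uses at most $T$ comparisons. In expectation, the winner's reward is within $22\sqrt{k/T}$ of the best reward on the shortlist.

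*Proof.* Round $j$ has at most $k2^{-j}$ matches, each of length $n_j\le(T/4k)(3/2)^j$. The total is at most $T$.

Suppose a best survivor faces an opponent worse by $\Delta$. By Chernoff's bound it is eliminated with probability at most
$$\cosh(\Delta/2)^{-n_j}\le(1+n_j\Delta^2/8)^{-1}.$$
So the best surviving reward drops in expectation by at most $\Delta/(1+n_j\Delta^2/8)\le\sqrt{2/n_j}$. Summing over rounds gives at most $4\sqrt{k/T}\sum_{j\ge0}(2/3)^{j/2}\le22\sqrt{k/T}$. ∎

### A.2 Proof of Theorem 1

Fix a best response and apply Lemma 1 to the part containing it. The response shortlisted from that part has expected suboptimality at most $C\kappa\max_iw(A_i)$. Lemma 2 then gives the first claim.

For the second, take the $k$ and the partition attaining the inner minimum in $\Psi$. If $\Psi=1$, or if $k\ge2$ and $T<8k$, then $\Psi\ge1/4$ and any output has suboptimality at most $R\le4\kappa\Psi$. Otherwise use the first claim, noting that $k/T\le4(k-1)/(T+1)$ for $k\ge2$. ∎

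## Appendix B Lower Bound Proofs

We use two properties of the energy, both of which hold edge by edge. Composing with an $a$-Lipschitz function multiplies the energy by at most $a^2$. Also, $\mathcal E(f\wedge g)\le\mathcal E(f)+\mathcal E(g)$.

### B.1 Geometric Lemmas

**Lemma 3 (Unions).** If $A=A_1\cup\dots\cup A_N$ has diameter at most $\Delta<\infty$ and the $A_i$ are nonempty, then
$$w(A)\le\max_i\big[w(A_i)+2\Delta\sqrt{\log i}\big]+3\Delta .$$

*Proof.* Assume $\Delta>0$ and fix $o\in A$. The variable $X_i=\max_{A_i}(\eta-\eta_o)$ has mean $w(A_i)$. Gaussian concentration gives, for $s\ge0$,
$$\mathbb P\big(X_i>w(A_i)+2\Delta\sqrt{\log i}+s\big)\le i^{-2}e^{-s^2/(2\Delta^2)} .$$
Sum over $i$ and integrate over $s$, using $(\pi^2/6)\sqrt{\pi/2}<3$. ∎

**Lemma 4 (Disjoint plateaus).** Let $S$ be a nonempty subset of one component. Suppose numbers $s_v>0$ satisfy $d(u,v)\ge s_u\vee s_v$ for distinct $u,v\in S$. Then there are $S'\subset S$ with $|S'|\ge(|S|+1)/2$ and disjointly supported functions $\varphi_v:V\to[0,1]$, $v\in S'$, such that
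$$\varphi_v=1\text{ on }B(v,s_v/8),\qquad\mathcal E(\varphi_v)\le64/s_v^2 .$$
The functions vanish outside the component.

*Proof.* If $|S|=1$, use the indicator of the component. Otherwise, let $\chi_v$ equal $\mathbf 1_v$ on $S$, be harmonic on the rest of the component, and vanish elsewhere. By the maximum principle, $\chi_v\ge0$ and $\sum_v\chi_v\le1$.

We use two classical facts (Lyons and Peres, 2016). The Schur complement of a connected network onto $S$ is a connected network with the same effective resistances, whose energy is that of the harmonic extension. Foster's theorem says that its conductances $\tilde m_{uv}\ge0$ satisfy $\sum_{\{u,v\}}\tilde m_{uv}d(u,v)^2=|S|-1$. Hence
$$\sum_vs_v^2\,\mathcal E(\chi_v)=\sum_{\{u,v\}}\tilde m_{uv}(s_u^2+s_v^2)\le2(|S|-1).$$
So $S'=\{v:\mathcal E(\chi_v)\le4/s_v^2\}$ omits at most $(|S|-1)/2$ points.

For $v\in S'$, (1) gives $\chi_v\ge3/4$ on $B(v,s_v/8)$. Take $\varphi_v=1\wedge(4\chi_v-2)_+$. The supports $\{\chi_v>1/2\}$ are disjoint. ∎

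### B.2 Hiding a Reward

Every set is trivially $(H,\delta)$-hiding for $H\le0$, and supersets of hiding sets are hiding.

**Lemma 5 (Adding one scale).** Let $f_1,\dots,f_N:V\to[0,1]$ have disjoint supports inside $U$ and energies at most $r^{-2}$. Suppose each set $\{f_i=1\}$ is nonempty and $(H,\delta/2)$-hiding. Then $U$ is
$$\big(H+2r\sqrt{\log(1+N\delta^2)},\ \delta\big)\text{-hiding}.$$

*Proof.* We may assume $H\ge0$. Write the target height as $a+t$, with $0\le t\le H$ and $0\le a\le2r\sqrt{\log(1+N\delta^2)}$. Let $h_i$ witness height $t$ in $\{f_i=1\}$, and put $h=af_I+h_I$ for a uniform index $I$. This function vanishes outside $U$ and has maximum $a+t$.

By Definition 2 at the base points $\theta+af_i$, the law $\mathbb EP_{\theta+h}$ is within total variation $\delta/2$ of $\bar P=N^{-1}\sum_iP_{\theta+af_i}$.

Let $Z_i=dP_{\theta+af_i}/dP_\theta$ and $\Gamma(x)=\log(1+e^x)$. On an edge $e=(u,v)$, let $x,y,y'$ be the differences of $\theta,af_i,af_j$ between $u$ and $v$. Then
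$$\log\mathbb E_\theta Z_iZ_j=\sum_em_e\big[\Gamma(x+y+y')-\Gamma(x+y)-\Gamma(x+y')+\Gamma(x)\big].$$
Each bracket equals $yy'$ times an average of $\Gamma''$, which lies in $[0,1/4]$. For $i\ne j$, disjointness of the supports gives
$$yy'=-a^2\big(f_i(u)f_j(v)+f_i(v)f_j(u)\big)\le0,$$
so $\mathbb E_\theta Z_iZ_j\le1$. For $i=j$ we get $\mathbb E_\theta Z_i^2\le e^{a^2/(4r^2)}\le1+N\delta^2$. Thus $\chi^2(\bar P\,\|\,P_\theta)\le\delta^2$, and $\mathrm{TV}(\bar P,P_\theta)\le\delta/2$. ∎

We now iterate over scales. Put $q=24$, and let $d_{\min}$ be the least distance between distinct vertices. Set $F(x,r)=0$ if $2r<d_{\min}$. Otherwise set
$$F(x,r)=\max_S\Big[r\sqrt{\log|S|}+\min_{y\in S}F(y,r/q^2)\Big],$$
where $S$ ranges over nonempty subsets of $B(x,2r)$ with pairwise distances greater than $r/q$. The next two proofs use induction on the number of divisions by $q$ needed to bring $2r$ below $d_{\min}$.

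**Lemma 6 (Width gives a tree).** If $\operatorname{diam}A\le2r$, then
$$w(A)\le4\max_AF(\cdot,r)+4\max_AF(\cdot,r/q)+7r .$$

*Proof.* If $2r<d_{\min}$, then $A$ is a point and $w(A)=0$. Otherwise, partition $A$ greedily. Let $y_i$ maximize $F(\cdot,r/q^2)$ among the remaining points, and let $A_i$ consist of the remaining points of $B(y_i,r/q)$.

The set $\{y_1,\dots,y_i\}$ is admissible for $F(y_1,r)$, and the values $F(y_j,r/q^2)$ are nonincreasing in $j$. Therefore
$$\max_{A_i}F(\cdot,r/q^2)=F(y_i,r/q^2)\le F(y_1,r)-r\sqrt{\log i}.$$
The induction hypothesis at scale $r/q$ gives
$$w(A_i)+4r\sqrt{\log i}\le4\max_AF(\cdot,r/q)+4F(y_1,r)+7r/q .$$
Apply Lemma 3 with $\Delta=2r$, and note that $6r+7r/q\le7r$. ∎

**Lemma 7 (A tree hides a reward).** Let $g:V\to[0,1]$ equal $1$ on $B(x,3r)$, with $\mathcal E(g)\le r^{-2}$. For $\delta\in(0,1]$, put $\ell(\delta)=\sqrt{\log(2/\delta^2)}$. Then $\operatorname{supp}g$ is $(H,\delta)$-hiding for
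$$H=2q^{-2}\big[F(x,r)-2r\ell(\delta)\big].$$

*Proof.* If $2r<d_{\min}$, then $H<0$ and there is nothing to prove. Otherwise let $S$ attain $F(x,r)$, and put $r'=r/q^2$. Apply Lemma 4 with all $s_y=r/q$. For $y\in S'$ define
$$p_y=g\wedge\varphi_y,\qquad f_y=1\wedge2p_y,\qquad g_y=(2p_y-1)_+ .$$
These functions have the following properties.

- The $f_y$ have disjoint supports inside $\operatorname{supp}g$, and $\operatorname{supp}g_y\subset\{f_y=1\}$.
- We have $g_y=1$ on $B(y,3r')$, because $3r'=r/(8q)$ and this ball lies in $B(x,3r)$.
- Both $f_y$ and $g_y$ have energy at most $4(1+64q^2)/r^2\le(r')^{-2}$.

Apply the induction hypothesis to $g_y$ with parameters $r'$ and $\delta/2$. Since $\ell(\delta/2)\le2\ell(\delta)$, we have $2r'\ell(\delta/2)\le r\ell(\delta)$. So every set $\{f_y=1\}$ is $(H',\delta/2)$-hiding, with
$$H'=2q^{-2}\big[\min_SF(\cdot,r')-r\ell(\delta)\big].$$
Lemma 5, with $N=|S'|\ge|S|/2$, adds a height of at least
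$$2r'\sqrt{\log(1+|S|\delta^2/2)}\ \ge\ 2q^{-2}\big[r\sqrt{\log|S|}-r\ell(\delta)\big].$$
The last expression and $H'$ sum to $H$. ∎

Put $c_0=1/(8q^2)=1/4608$.

**Lemma 8 (A ball hides its width).** Let $g:V\to[0,1]$ equal $1$ on $B(x,4\rho)$, with $\mathcal E(g)\le\rho^{-2}$. Then $\operatorname{supp}g$ is $(c_0\,w(B(x,\rho)),\,1/10)$-hiding.

*Proof.* Write $w=w(B(x,\rho))$. If $w<88\rho$, Lemma 5 with $N=1$ and $H=0$ gives height $2\rho\sqrt{\log1.01}\ge c_0w$.

Otherwise, Lemma 6 gives $y\in B(x,\rho)$ and $r\in\{\rho,\rho/q\}$ with $F(y,r)\ge(w-7\rho)/8$. Lemma 7 applies to $g$ at $(y,r)$. Since $\ell(1/10)<2.31$, it gives height at least $2q^{-2}(w-44\rho)/8\ge c_0w$. ∎

### B.3 Proof of Theorem 3

Call a set *good* if it is $(c_0\varepsilon,1/10)$-hiding. Each component is good, by Lemma 5 applied to its indicator, which has zero energy.

Fix a component $V'$, and let $M'\ge1$ be the largest number of disjoint good subsets of it. We claim that $V'$ is covered by at most $1100M'$ sets of width at most $715\varepsilon$. We may assume $w(V')>\varepsilon$.

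**Step 1: separated sets are small.** Let $S\subset V'$ have pairwise distances greater than $r>0$. Lemma 4 gives at least $|S|/2$ disjointly supported functions of energy at most $(r/8)^{-2}$. Group them into batches of size $n=\lceil100(e^{\varepsilon^2/r^2}-1)\rceil$. By Lemma 5 with $H=0$, the union of the supports in a full batch is $(\varepsilon/4,1/10)$-hiding, and so is good. There are thus at most $M'$ full batches, and
$$|S|\le2n(M'+1)\le400M'e^{\varepsilon^2/r^2}. \tag{2}$$

**Step 2: choosing centers.** For $v\in V'$ let
$$\rho(v)=\min\{r:w(B(v,r))>\varepsilon\}>0 .$$
Scan the vertices in nondecreasing order of $\rho$. Declare $v$ a *center* if its distance from every earlier center exceeds $32\rho(v)$. Every $v$ then has a center $z(v)$ within distance $32\rho(v)$.

Distinct centers $z,z'$ are more than $32(\rho(z)\vee\rho(z'))$ apart. Apply Lemma 4 with $s_z=32\rho(z)$. Each resulting function equals $1$ on $B(z,4\rho(z))$ and has energy at most $\rho(z)^{-2}$. Its support is good by Lemma 8. So there are at most $2M'$ centers.

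**Step 3: covering by cells.** Put $r_j=2^{-j}\varepsilon$. Split $V'$ into
$$V_0=\{\rho>\varepsilon\},\qquad V_j=\{r_j<\rho\le2r_j\}\quad(j\ge1).$$
Let $S_j$ be a maximal subset of $V_j$ with pairwise distances greater than $r_j$. The *cells* $B(y,r_j)$, $y\in S_j$, cover $V_j$. Each has width at most $\varepsilon$, because $r_j<\rho(y)$. By (2), $|S_j|\le400M'e^{4^j}$.

We keep each cell of level $0$ as a set of the cover. There are at most $400eM'$ of them.

**Step 4: bundling the other cells.** Fix $j\ge1$ and a center $z$. The cells with $y\in S_j$ and $z(y)=z$ lie in $B(z,65r_j)$. Divide them into full bundles of $n_j=\lceil e^{2\cdot4^j}\rceil$ cells and at most one incomplete bundle. By Lemma 3 and $\log n_j\le3\cdot4^j$, the union of any bundle has width at most
$$\varepsilon+260r_j\sqrt{\log n_j}+390r_j\le650\varepsilon .$$
We keep the union of each full bundle as a set of the cover. Over all levels and centers, their number is at most
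$$\sum_{j\ge1}|S_j|/n_j\le400M'\sum_{j\ge1}e^{-4^j}\le8M' .$$

For each center $z$, merge its incomplete bundles from all levels into one set. Let $X_j$ be the maximum of $\eta-\eta_z$ over the incomplete bundle of level $j$, when there is one. Then $\mathbb EX_j\le650\varepsilon$, and the Gaussian Poincaré inequality gives $\operatorname{Var}X_j\le(65r_j)^2$. The merged set has width
$$\mathbb E\max_jX_j\le650\varepsilon+\sum_{j}\mathbb E(X_j-\mathbb EX_j)_+\le650\varepsilon+65\sum_{j\ge1}r_j=715\varepsilon .$$
In total we have used at most $(400e+8+2)M'\le1100M'$ sets, which proves the claim.

**Step 5: conclusion.** Let $M$ be the sum of the numbers $M'$ over all components. Then assertion 1 holds. A cover yields a partition without increasing any width. For $M\ge2$, assertion 2 follows from $1100M\le1+2200(M-1)$.

Suppose $M=1$, so that $G$ is connected. If two vertices were at distance at least $\varepsilon$, Lemma 4 would give two disjointly supported functions of energy at most $64/\varepsilon^2$. By Lemma 5, each support would hide height $(\varepsilon/4)\sqrt{\log1.01}\ge c_0\varepsilon$, contradicting $M=1$. Thus $\operatorname{diam}V<\varepsilon$, and Lemma 3 gives
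$$w(V)\le\big(715+2\sqrt{\log1100}+3\big)\varepsilon\le724\varepsilon .$$
So one part suffices. ∎

### B.4 Proof of Theorem 2

**Lemma 9 (Searching disjoint regions).** Let $U_1,\dots,U_M$ be disjoint $(H,1/10)$-hiding sets, with $M\ge2$ and $H>0$. Put
$$t=\min\Big\{1,\ H,\ \tfrac1{12}\sqrt{M/(T+1)}\Big\}.$$
Let $h_j$ witness height $t$ in $U_j$, and let $\theta=h_J$ for a uniform index $J$. Under this prior, every learner has expected suboptimality at least $t/5$.

*Proof.* Let $N_j$ count the queries that touch $U_j$, so that $\sum_jN_j\le2T$. Put $n=20(T+1)/M$ and
$$E_j=\{\hat v\notin U_j,\ N_j\le n\}.$$
In every run, at most $M/10$ indices have $N_j>n$, and at most one has $\hat v\in U_j$. Under $\theta=0$, the average of $\mathbb P(E_j)$ over $j$ is therefore at least $1-1/10-1/M\ge2/5$.

Fix $j$ and modify the experiment $\theta=0$ in three steps.

1. Draw $h_j$ and generate the offline labels from $P_{h_j}$, while still answering queries by fair coins. By Definition 2, $\mathbb P(E_j)$ changes by at most $1/10$.
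2. Answer the first $\lfloor n\rfloor$ queries touching $U_j$ according to $h_j$. Given $h_j$, the KL divergence from the previous experiment to this one is at most $n\log\cosh(t/2)\le nt^2/8$. By Pinsker's inequality, $\mathbb P(E_j)$ changes by at most $t\sqrt n/4\le1/10$.
3. Answer all queries according to $h_j$. Queries avoiding $U_j$ are still fair coins, so the two experiments agree until $N_j$ exceeds $n$. Hence $\mathbb P(E_j)$ is unchanged.

It follows that $\mathbb P(E_J)\ge1/5$ under the prior. On $E_J$ the suboptimality equals $t$. ∎

Write $\Psi=\Psi(G,T)$, which is positive because $K\ge2$. Apply Theorem 3 with $\varepsilon=\Psi/1448$, and put $k=1+2200(M-1)$. Then $W_k\le\Psi/2$, so the definition of $\Psi$ forces $(k-1)/(T+1)\ge\Psi^2/4$. Hence
$$M\ge2\qquad\text{and}\qquad M\ge(T+1)\Psi^2/8800 .$$
Lemma 9 with $H=c_0\varepsilon$ gives expected suboptimality at least $c\Psi$. ∎

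### B.5 Proof of Corollary 4

For all real $s,t\ge0$, Definition 1 gives
$$\Psi(G,s)\le\Big(1+\sqrt{\tfrac{t+1}{s+1}}\Big)\Psi(G,t). \tag{3}$$

**(a)** Fix a prompt $x$. Put $t=T\mu(x)$, and let $n\sim\mathrm{Bin}(T,\mu(x))$ count its visits.

For the lower bound, give the prompts independent priors from Theorem 2, using budget $\lfloor2t\rfloor$ at $x$. By Markov's inequality, $n\le2t$ with probability at least $1/2$. Condition on such a prompt sequence. The learner's behavior at $x$ is that of a single-prompt learner, since the other prompts can be simulated internally. Its loss at $x$ is at least $c\Psi(G_x,\lfloor2t\rfloor)$, which by (3) is at least $(c/3)\Psi(G_x,t)$.

For the upper bound, run the learner of Theorem 1 on consecutive blocks of visits to $x$, with budgets $0,1,2,4,\dots$. Return the output of the last completed run. Its budget $s$ depends only on $n$ and satisfies $s+1\ge(n+1)/4$. Also $\mathbb E[1/(n+1)]\le1\wedge t^{-1}\le2/(t+1)$. By (3) and Jensen's inequality, the loss at $x$ is at most $C\kappa\Psi(G_x,t)$.

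Averaging both bounds over $x$ proves (a).

**(b)** A learner with cumulative regret $Q$ attains suboptimality $Q/T$ by returning one of its $2T$ queried responses uniformly at random. Theorem 2 gives the lower bound.

For the upper bound, we use the algorithm of Saha and Gaillard (2022). On $k$ arms, it plays pairs $(u_s,v_s)$ such that every fixed arm $a$ satisfies
$$\mathbb E\sum_{s\le T}\big[\mathbb P(a\succ u_s)+\mathbb P(a\succ v_s)-1\big]\le C\sqrt{kT}.$$
Run it on the shortlist in place of the knockout. Since $\sigma(\Delta)-1/2\ge c\Delta/R$ on $[0,R]$, Lemma 1 bounds the cumulative regret by $C\kappa TW_k+CR\sqrt{kT}$. The second term is absent when $k=1$. Minimize over $k$, and use the trivial bound $RT$ when $\Psi=1$. ∎
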